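# NECESSARY AND SUFFICIENT CONDITIONS ON OBSERVED ERRORS FOR THE CONVERGENCE OF DETERMINISTIC RESOLVENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods on a real Hilbert space whose $n$th step evaluates a resolvent, with a prescribed parameter $\rho_n$, at a point that is observed but may lie anywhere within distance $\delta_n$ of the intended one. We consider three tasks: approximating the minimum value of a proper lower semicontinuous convex function, a minimizer of such a function, and a zero of a maximal monotone operator. For each task we characterize the sequences $\{\rho_n\}$ and $\{\delta_n\}$ for which some method converges on every solvable problem. In infinite dimensions the answers are three different series conditions. In finite dimensions all three answers are $\liminf_{n}\delta_n/(1+\rho_n)=0$. In infinite dimensions we also determine exactly the least worst-case error in the function value after $N$ steps, given a bound on the distance to a minimizer.

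2020 *Mathematics Subject Classification.* 47H05, 47J25, 90C25, 90C60.
*Key words and phrases.* Resolvent, nonsummable errors, shrinking projection method, minimax error.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, and $\Gamma$ is the class of proper lower semicontinuous convex functions $f:H\to\,]-\infty,+\infty]$ that attain their infimum. Minimizing $f\in\Gamma$ is the special case $A=\partial f$ of finding a zero of a maximal monotone operator $A$. Both problems are commonly treated through the resolvents $J_\rho=(I+\rho A)^{-1}$, $\rho>0$.

The proximal point algorithm of Martinet [13] and Rockafellar [17] converges weakly when $\inf_n\rho_n>0$ and the errors are summable. Without errors, it suffices that $\sum\rho_n=\infty$ for convex functions and that $\sum\rho_n^2=\infty$ for monotone operators [4]. In the latter case, weighted averages converge under $\sum\rho_n=\infty$; see [15]. Güler's accelerated scheme [8] makes the function values converge when $\sum\sqrt{\rho_n}=\infty$.

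Much work has gone into weakening the summability of the errors. Solodov and Svaiter [19, 20] used relative errors, and Boikanyo and Moroşanu [3] allowed errors that merely tend to zero when $\rho_n\to\infty$. Zaslavski [23] and Le, Mordukhovich, and Théra [12] obtained approximate solutions under bounded errors. Our starting point is the following version of the shrinking projection method of Takahashi, Takeuchi, and Kubota [21]; see also Ibaraki [9].

**Theorem 1.1** (Kimura [11]). *Suppose that $f\in\Gamma$, $\inf_n\rho_n>0$, $\delta_n\ge0$, and $\|u-x_1\|\le\delta_1$. Starting from $C_1=H$, put*

$$C_{n+1}=\{z\in C_n:\|J_{\rho_n}x_n-z\|\le\|x_n-z\|\}$$

*and take any $x_{n+1}\in C_{n+1}$ with $\|u-x_{n+1}\|^2\le d(u,C_{n+1})^2+\delta_{n+1}^2$. With $\delta_0=\limsup_n\delta_n$, $\rho_0=\liminf_n\rho_n$, and $D=d(u,\operatorname{argmin}f)$, one has*

$$\limsup_{n\to\infty}f(J_{\rho_n}x_n)-\min f\le\frac{4\delta_0(2D+\delta_0)}{\rho_0}.$$

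*When $\delta_0=0$, the sequence $\{x_n\}$ converges in norm to the minimizer nearest to $u$.*

The errors in this theorem are of a particular kind. As its proof shows, the scheme aims at the projection of $u$ onto $C_n$ and arrives at a point $x_n$ within distance $\delta_n$ of it. The pair $(x_n,J_{\rho_n}x_n)$ is then known exactly. We call such errors *observed*.

The results above give sufficient conditions for particular schemes. In this paper we determine all pairs $\{\rho_n\},\{\delta_n\}$ for which *some* deterministic method converges under observed errors (Theorem 3.1). For example, if $\dim H=\infty$, strong convergence to the nearest minimizer can be guaranteed on $\Gamma$ if and only if

$$\sum_{n:\ \delta_n^2\le\varepsilon\rho_n}\min\Bigl\{\sqrt{\rho_n},\ \frac{\rho_n^2}{\delta_n^2},\ \frac1{\delta_n^2}\Bigr\}=\infty\quad\text{for every }\varepsilon>0.$$

If this fails, no deterministic method guarantees even weak convergence to some minimizer. No monotonicity or boundedness is assumed of either sequence.

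One ingredient is a formula, for $\dim H=\infty$, for the least worst-case error in the function value after $N$ steps (Theorem 4.1). For exact resolvents, Jang, Das Gupta, and Ryu [10] proved a lower bound matching the upper bound of Barré, Taylor, and Bach [1]. For smooth functions, gradients at shifted points were studied by Devolder, Glineur, and Nesterov [6], and the scheme in Theorem 4.1 has the form of their intermediate gradient method [5]. Related optimized methods appear in [24]. Our lower bounds use the resisting oracle idea of Nemirovsky and Yudin [14].

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, $i_C$ for its indicator function, and $t_+=\max\{t,0\}$. Operators are identified with their graphs. A set $G\subset H\times H$ is monotone if $\langle y-y',v-v'\rangle\ge0$ for all $(y,v),(y',v')\in G$.

We use the following standard facts; see [2]. Every monotone set is contained in a maximal monotone operator, and $\partial f$ is maximal monotone for every proper lower semicontinuous convex $f$. If $A$ is maximal monotone, then:

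- $J_\rho$ is everywhere defined and nonexpansive, and its fixed point set is the closed convex set $A^{-1}0$;
- the closure $X$ of $\operatorname{dom}A$ is convex, $\rho\mapsto J_\rho x$ is continuous, and $J_\rho x\to P_Xx$ as $\rho\downarrow0$.

In particular, we have the following form of Minty's theorem.

**Lemma 2.1.** *If $G\subset H\times H$ is monotone, $q\in H$, and $\rho>0$, then there is a pair $(y,v)$ such that $y+\rho v=q$ and $G\cup\{(y,v)\}$ is monotone.*

We also need special cases of two known theorems.

**Theorem 2.2** (Tsukada [22]). *If $\{C_n\}$ is a decreasing sequence of closed convex subsets of $H$ with nonempty intersection $C_\infty$, then $P_{C_n}u\to P_{C_\infty}u$ strongly for each $u\in H$.*

**Theorem 2.3** (Sion [18]). *Let $K$ and $T$ be nonempty convex subsets of Euclidean spaces, with $T$ compact. If $\Phi:K\times T\to\mathbb R$ is continuous, convex in the first variable, and concave in the second, then $\inf_K\sup_T\Phi=\sup_T\inf_K\Phi$.*

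We now define the class of methods. Fix $u\in H$ and real sequences $\rho_n>0$ and $\delta_n\ge0$.

**Definition 2.4.** A *method* is a deterministic rule of the following kind. At step $n$ it chooses $q_n\in H$ as a function of the earlier answers. It receives an *answer* $(x_n,y_n)$ satisfying

$$\|x_n-q_n\|\le\delta_n,\qquad y_n=J_{\rho_n}x_n,$$

which in convex minimization also includes $f(y_n)$. It then outputs $w_n\in H$ as a function of the first $n$ answers. The rule may depend on $u$, $\{\rho_n\}$, and $\{\delta_n\}$, but has no other access to $f$ or $A$. Any sequence of admissible answers is called a *run*.

We always put $v_n=(x_n-y_n)/\rho_n$. An answer is thus a pair $(y_n,v_n)\in A$ with

$$\|y_n+\rho_nv_n-q_n\|\le\delta_n.$$

This is the inequality in Rockafellar's criterion (A′) of [17], with the element $v_n$ that verifies it known to the method. By translation, **we assume $u=0$ in all proofs.**

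## 3. Characterizing the admissible errors

We ask when a single method can achieve one of the following in every run:

- **(P1)** $f(w_n)\to\min f$ for every $f\in\Gamma$;
- **(P2)** $w_n\to P_{\operatorname{argmin}f}\,u$ strongly for every $f\in\Gamma$;
- **(P3)** $w_n\to P_{A^{-1}0}\,u$ strongly for every maximal monotone $A$ with $A^{-1}0\ne\emptyset$.

Put $I(\varepsilon)=\{n\in\mathbb N:\delta_n^2\le\varepsilon\rho_n\}$, and read $c/0$ as $+\infty$ for $c>0$.

**Theorem 3.1.** (i) *Let $\dim H=\infty$. For $j=1,2,3$, a method achieving* (P$j$) *exists if and only if* (C$j$) *holds:*

$$\sum_{n\in I(\varepsilon)}\min\Bigl\{\sqrt{\rho_n},\ \frac{\rho_n^2}{\delta_n^2}\Bigr\}=\infty\quad\text{for every }\varepsilon>0;\tag{C1}$$

$$\sum_{n\in I(\varepsilon)}\min\Bigl\{\sqrt{\rho_n},\ \frac{\rho_n^2}{\delta_n^2},\ \frac1{\delta_n^2}\Bigr\}=\infty\quad\text{for every }\varepsilon>0;\tag{C2}$$

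$$\sum_{n\in I(\varepsilon)}\min\Bigl\{\rho_n,\ \frac1{\delta_n^2}\Bigr\}=\infty\quad\text{for every }\varepsilon>0.\tag{C3}$$

(ii) *Let $\dim H<\infty$. For $j=1,2,3$, a method achieving* (P$j$) *exists if and only if*

$$\liminf_{n\to\infty}\frac{\delta_n}{1+\rho_n}=0.\tag{C0}$$

(iii) *Both statements remain true if* (P2) *and* (P3) *are relaxed to weak convergence to some solution.*

Sections 4 and 5 prove sufficiency in (i), Section 6 proves necessity, and Section 7 proves (ii). All the necessity proofs exclude weak convergence, which gives (iii).

For $\rho_n=n^\alpha$ and $\delta_n=n^\beta$, the conditions are as follows.

| Condition | Range of exponents |
|---|---|
| (C0) | $\beta<\max\{\alpha,0\}$ |
| (C1) | $2\beta<\alpha$, $\ \alpha\ge-2$, $\ \beta\le\alpha+\frac12$ |
| (C2) | $2\beta<\alpha$, $\ \alpha\ge-2$, $\ \beta\le\min\{\alpha,0\}+\frac12$ |
| (C3) | $2\beta<\alpha$, $\ \alpha\ge-1$, $\ \beta\le\frac12$ |

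Thus the four conditions are distinct. With $\rho_n=n^2$, errors as large as $\sqrt n$ still permit strong convergence, and in infinite dimensions no larger power does. If $\{\rho_n\}$ is bounded and bounded away from zero, all four conditions reduce to $\liminf_n\delta_n=0$.

## 4. The least error in the function value

In Sections 4–6 we assume $\dim H=\infty$. For $N\in\mathbb N$ and $D>0$, let

$$E_N(D)=\inf\,\sup\,\bigl(f(w_N)-\min f\bigr).$$

The infimum is over all methods, which here may depend on $N$ and $D$. The supremum is over all $f\in\Gamma$ with $d(u,\operatorname{argmin}f)\le D$ and all runs.

Put $\psi_n(s)=\rho_ns^2-\delta_ns$ and, for $a,b\ge0$,

$$c_n(a,b)=\sup_{s>0}\bigl(a^2s^2-2b\psi_n(s)\bigr).$$

Thus $c_n(a,b)=b^2\delta_n^2/(2\rho_nb-a^2)$ if $a^2<2\rho_nb$, and $c_n(a,b)=\infty$ if $a^2>2\rho_nb$. Writing $S_n=a_1+\dots+a_n$, let

$$K=\{(a,b)\in\mathbb R^N\times\mathbb R^N:0\le a_n\le b_n\le S_n\text{ for all }n\}.$$

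Finally, for $\varepsilon\ge0$ and $s\in\,]0,\infty[^N$, put

$$\theta_n=\varepsilon+\sum_{m=n+1}^N\psi_m(s_m)_+,\qquad h_n=\theta_n+\psi_n(s_n),\qquad R(\varepsilon,s)=\sum_{n=1}^N\frac{(h_n)_+^2}{s_n^2}.$$

**Theorem 4.1.** *If $\dim H=\infty$, then*

$$E_N(D)=\min_{(a,b)\in K\setminus\{0\}}\frac{D^2+\sum_{n=1}^Nc_n(a_n,b_n)}{2S_N}=\min\Bigl\{\varepsilon\ge0:\inf_sR(\varepsilon,s)\ge D^2\Bigr\}.\tag{4.1}$$

*For a minimizing pair $(a,b)$, the value $E_N(D)$ is attained by the scheme $z_0=w_0=u$,*

$$\begin{aligned}
q_n&=w_{n-1}+\frac{a_n}{b_n}(z_{n-1}-w_{n-1}),\\
z_n&=z_{n-1}-a_nv_n,\\
w_n&=w_{n-1}+\frac{b_n}{S_n}(y_n-w_{n-1}),
\end{aligned}\tag{4.2}$$

*in which steps with $b_n=0$ leave $z$ and $w$ unchanged.*

*Proof.* **Step 1.** We show that for any $(a,b)\in K\setminus\{0\}$, the error of (4.2) is at most the quotient in (4.1).

Let $p$ be a minimizer with $\|p\|\le D$, and normalize $f(p)=0$. By convexity and $v_n\in\partial f(y_n)$, omitting terms with coefficient zero, we have

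$$\begin{aligned}
S_nf(w_n)&\le(S_n-b_n)f(w_{n-1})+b_nf(y_n)\\
&\le S_{n-1}f(w_{n-1})+\langle v_n,(b_n-a_n)(y_n-w_{n-1})+a_n(y_n-p)\rangle\\
&=S_{n-1}f(w_{n-1})+b_n\langle v_n,y_n-q_n\rangle+a_n\langle v_n,z_{n-1}-p\rangle.
\end{aligned}$$

Moreover, $\langle v_n,y_n-q_n\rangle\le-\psi_n(\|v_n\|)$ and

$$2a_n\langle v_n,z_{n-1}-p\rangle=\|z_{n-1}-p\|^2-\|z_n-p\|^2+a_n^2\|v_n\|^2.$$

Hence $2S_nf(w_n)+\|z_n-p\|^2$ increases by at most $c_n(a_n,b_n)$ at step $n$. Summing proves the claim. The choice $a_n=b_n=\rho_n$ shows that $E_N(D)<\infty$.

**Step 2.** We show that $R(\varepsilon,s)<D^2$ implies $E_N(D)\ge\varepsilon$.

Fix a method. When it chooses $q_n$, take a unit vector $e_n$ orthogonal to $q_n$ and to all earlier $e_i$ and $y_i$. Put

$$\ell_n(z)=h_n+s_n\langle e_n,z\rangle,\qquad f_n=\max\{0,\ell_1,\dots,\ell_n\}.$$

Answer with $x_n=q_n+\delta_ne_n$, the image $y_n$ of $x_n$ under the resolvent of $\rho_nf_n$, and the value $f_n(y_n)$. Since $f_n(y_n+e_n)\le f_n(y_n)+s_n$, we have $\langle v_n,e_n\rangle\le s_n$. Therefore

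$$\langle e_n,y_n\rangle\ge\delta_n-\rho_ns_n,\tag{4.3}$$

and $f_n(y_n)\ge\ell_n(y_n)\ge h_n-\psi_n(s_n)=\theta_n$.

After step $N$, take a unit vector $e_{N+1}$ orthogonal to $w_N$ and to all $e_i$ and $y_i$ with $i\le N$. Define $\ell_{N+1}$ as above, with $h_{N+1}=\varepsilon$ and $s_{N+1}$ so large that $R(\varepsilon,s)+\varepsilon^2/s_{N+1}^2\le D^2$. Let $f=f_{N+1}$.

For $m>n$ we have $\ell_m(y_n)=h_m\le\theta_{m-1}\le\theta_n$. Thus $f\ge f_n$ with equality at $y_n$, so $v_n\in\partial f(y_n)$ and our answers form a run for $f$. The nonnegative function $f$ vanishes at $-\sum_{n=1}^{N+1}(h_n)_+e_n/s_n$, which has norm at most $D$. On the other hand, $f(w_N)\ge\ell_{N+1}(w_N)=\varepsilon$.

**Step 3.** We show that if $R(\varepsilon,s)\ge D^2$ for all $s$, then some quotient in (4.1) is at most $\varepsilon$.

For $(a,b)\in K$ and $t\in\,]0,\infty[^N$, let

$$\Phi(a,b;t)=D^2-2\varepsilon S_N+\sum_{n=1}^N\bigl(a_n^2t_n-2b_n\psi_n(\sqrt{t_n})\bigr).$$

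This function is convex in $(a,b)$ and concave in $t$. Put $s_n=\sqrt{t_n}$. The maximum of $b_n\psi_n(s_n)$ over $a_n\le b_n\le S_n$ is $a_n\psi_n(s_n)+S_{n-1}\psi_n(s_n)_+$. Interchanging the order of summation, we get

$$\min_K\Phi(\cdot\,;t)=D^2+\min_{a\ge0}\sum_{n=1}^N(a_n^2s_n^2-2a_nh_n)=D^2-R(\varepsilon,s)\le0.$$

By Theorem 2.3, the continuous function $F_k=\max_{t\in[1/k,k]^N}\Phi(\cdot\,;t)$ has nonpositive infimum on $K$. Since $0\le b_n\le S_n$, the function $F_1\le F_k$ tends to infinity at infinity in $K$. Hence the sets $\{F_k\le0\}$ are nonempty, compact, and decreasing. A common point satisfies $D^2+\sum_nc_n(a_n,b_n)\le2\varepsilon S_N$, and in particular $S_N>0$. This proves the claim.

By Step 2 and the continuity of $R(\cdot,s)$, the number $\varepsilon=E_N(D)$ satisfies the hypothesis of Step 3. Steps 1 and 3 now give both equalities in (4.1), with both minima attained. □

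**Corollary 4.2.** *Let $\dim H=\infty$, $\rho_n=\rho$, and $\delta_n=\delta>0$. If $N\ge D^2/\delta^2$, then*

$$E_N(D)=\frac1{4\rho}\Bigl(\delta+\frac D{\sqrt N}\Bigr)^2.$$

*Proof.* Put $r=D/\sqrt N\le\delta$. The choice $a_n=b_n=2\rho r/(r+\delta)$ gives the upper bound. For $s_n=(r+\delta)/(2\rho)$ we have $\psi_n(s_n)\le0$ and $h_n/s_n=\varepsilon/s_n+(r-\delta)/2$. This is less than $r$ whenever $\varepsilon<(r+\delta)^2/(4\rho)$, which gives the lower bound. □

The limit $\delta^2/(4\rho)$ is quadratic in $\delta$ and independent of $D$, in contrast to the bound in Theorem 1.1. By Step 1, the choice $a_n=b_n=\rho/\sqrt n$ achieves this limit without knowledge of $N$ or $D$.

**Lemma 4.3.** *If* (C1) *holds, then $E_N(D)\to0$ for every $D>0$.*

*Proof.* Fix $\varepsilon>0$ and let $j=\min I(\varepsilon)$. Suppose that $N>j$ and $E_N(D)>\varepsilon$. By Theorem 4.1, $R(\varepsilon,s)<D^2$ for some $s$.

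For $n\in I(\varepsilon)$ with $n\le N$, we have $\delta_ns_n\le(\rho_ns_n^2+\varepsilon)/2$, and so $h_n\ge(\theta_n+\rho_ns_n^2)/2$. Thus $h_n\ge\varepsilon/2$ and $h_n^2/s_n^2\ge\rho_n\theta_n$. It follows that

$$\sum_{n\in I(\varepsilon),\,n\le N}\frac1{s_n^2}\le\frac{4D^2}{\varepsilon^2},\qquad\sum_{n=j+1}^N\psi_n(s_n)_+\le\theta_j\le\frac{D^2}{\rho_j}.$$

If $s_n\le2\delta_n/\rho_n$, then $\rho_n^2/\delta_n^2\le4/s_n^2$. Otherwise $\psi_n(s_n)\ge\rho_ns_n^2/2$, and so $\sqrt{\rho_n}\le\psi_n(s_n)+1/(2s_n^2)$. Consequently,

$$\sum_{n\in I(\varepsilon),\,j<n\le N}\min\Bigl\{\sqrt{\rho_n},\frac{\rho_n^2}{\delta_n^2}\Bigr\}\le\frac{D^2}{\rho_j}+\frac{16D^2}{\varepsilon^2}.$$

By (C1), this is impossible for large $N$. □

## 5. Constructing convergent methods

Our methods work in successive finite blocks, which depend only on $\{\rho_n\}$ and $\{\delta_n\}$. Block $k$ restarts from $0$, uses some of the steps following the previous block, and produces a point $\bar w_k$. Answers at unused steps are ignored. The output at any time is the latest $\bar w_k$, or $0$ if there is none yet. Inside a block we renumber the steps used as $1,\dots,N$.

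The summands in (C1)–(C3) are finite, so these conditions survive the deletion of finitely many indices.

*Proof of sufficiency in Theorem 3.1* (i). Under (C1), Lemma 4.3 lets block $k$ run (4.2) with $D=k$ and error at most $1/k$. This achieves (P1).

Now assume (C2) with $A=\partial f$, or (C3) with a general $A$, and let $p=P_{A^{-1}0}\,0$. It suffices to arrange that

$$\limsup_{k\to\infty}\|\bar w_k\|\le\|p\|\quad\text{and all weak cluster points of }\{\bar w_k\}\text{ lie in }A^{-1}0.\tag{5.1}$$

Indeed, every weak cluster point then equals $p$, and weak convergence together with the norm bound gives strong convergence.

In turn, (5.1) holds if each $\bar w_k$ is a convex combination $\sum_n\alpha_ny_n$ such that, for all $z\in H$,

$$\|\bar w_k\|^2+k\sum_n\alpha_n\langle v_n,y_n-z\rangle\le\Bigl(1+\frac1k\Bigr)\max\{\|p\|,\|z\|\}^2+\frac2k.\tag{5.2}$$

To see this, first take $z=p$. Since $\langle v_n,y_n-p\rangle\ge0$, we obtain the norm bound. Next, for $(z,\zeta)\in A$, monotonicity gives $\langle\zeta,\bar w_k-z\rangle\le\sum_n\alpha_n\langle v_n,y_n-z\rangle$, whose upper limit is nonpositive by (5.2). By maximality, every weak cluster point is a zero of $A$.

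Let $\gamma_n$ denote the summand in the condition assumed. We distinguish two cases.

**Case 1.** *There is $L>0$ such that $\sum_{n\in I(\varepsilon),\,\rho_n\le L}\gamma_n=\infty$ for every $\varepsilon>0$.*

We use only steps with $\rho_n\le L$ and only blocks with $k\ge4L$. Put $\mu=2/k$, so that $\mu\rho_n\le1/2$, and let

$$\rho_n'=\frac{\rho_n}{1-\mu\rho_n},\qquad\delta_n'=\frac{\delta_n}{1-\mu\rho_n}.$$

A step for $A$ provides a step for $A+\mu I$ with these parameters. Indeed, given $q_n'$, choose $q_n=(1-\mu\rho_n)q_n'$. Then

$$y_n+\rho_n'(v_n+\mu y_n)=\frac{x_n}{1-\mu\rho_n}$$

lies within $\delta_n'$ of $q_n'$. Note that

$$\rho_n'\ge\rho_n,\qquad\frac{\delta_n'}{\rho_n'}=\frac{\delta_n}{\rho_n},\qquad\frac{(\delta_n')^2}{\rho_n'}\le\frac{2\delta_n^2}{\rho_n}.$$

Under (C2), the new parameters therefore satisfy (C1). Apply (4.2) to $f+\|\cdot\|^2/k$ with $D=k$ and error at most $k^{-2}$. The minimizer of this function has norm at most $\|p\|$. Hence, for $k\ge\|p\|$,

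$$\|\bar w_k\|^2+k\bigl(f(\bar w_k)-f(p)\bigr)\le\|p\|^2+\frac1k.$$

This yields (5.1), because $f$ is weakly lower semicontinuous.

Under (C3), use steps in $I(k^{-2})$ until $T=\sum_n\rho_n'\ge k^2$. Perform the extragradient iteration of [19]:

$$z_0=0,\qquad q_n'=z_{n-1},\qquad z_n=z_{n-1}-\rho_n'(v_n+\mu y_n).$$

Then $\|z_n-y_n\|^2\le(\delta_n')^2\le2\rho_n'/k^2$, and for every $z\in H$,

$$2\rho_n'\langle v_n+\mu y_n,y_n-z\rangle=\|z_{n-1}-z\|^2-\|z_n-z\|^2+\|z_n-y_n\|^2-\|z_{n-1}-y_n\|^2.$$

Sum over $n$, use $2\langle y_n,y_n-z\rangle\ge\|y_n\|^2-\|z\|^2$, and divide by $\mu T$. With $\alpha_n=\rho_n'/T$, we obtain

$$\sum_n\alpha_n\|y_n\|^2+k\sum_n\alpha_n\langle v_n,y_n-z\rangle\le\Bigl(1+\frac k{2T}\Bigr)\|z\|^2+\frac1k.$$

This implies (5.2) for $\bar w_k=\sum_n\alpha_ny_n$.

**Case 2.** *There is no such $L$.*

For every $L$ and every sufficiently small $\varepsilon$, the part of the series over $I(\varepsilon)$ with $\rho_n\le L$ converges, so the part with $\rho_n>L$ diverges. In particular, $\sum\gamma_n$ diverges over

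$$\Lambda_k=\{n\in I(k^{-2}):\rho_n>k^2\}.$$

Hence so does $\sum\gamma_n/(1+\gamma_n)$. Since $\gamma_n\le\delta_n^{-2}$, we get

$$\sum_{n\in\Lambda_k}\frac1{1+\delta_n^2}=\infty.$$

Block $k$ uses steps in $\Lambda_k$. After renumbering, put $t_1=1$ and $t_n=1/(k(1+\delta_n^2))$ for $n\ge2$. Choose $N$ such that $\delta_1^2\prod_{n=2}^N(1-t_n)\le1/k$. Starting from $z_0=0$, let

$$q_n=-\frac{1-t_n}{t_n}z_{n-1},\qquad z_n=(1-t_n)z_{n-1}+t_ny_n=t_n(y_n-q_n),$$

and put $\bar w_k=z_N$. This averaging is akin to that of conditional gradient and contracting proximal methods [7].

Since $1+\delta_n^2\le2\rho_n/k^2$, the number $\lambda_n=2t_n\rho_n/k$ is at least $1$. Fix $z\in H$, and put $r=\max\{\|p\|,\|z\|\}$ and $z'=p+(z-p)/\lambda_n$. Then $\|z'\|\le r$ and

$$\lambda_n\langle v_n,y_n-z'\rangle=\langle v_n,y_n-z\rangle+(\lambda_n-1)\langle v_n,y_n-p\rangle\ge\langle v_n,y_n-z\rangle.$$

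Using $y_n-q_n=(x_n-q_n)-\rho_nv_n$, we also have

$$\begin{aligned}
\|y_n-q_n\|^2&=\|z'-q_n\|^2+2\langle y_n-q_n,y_n-z'\rangle-\|y_n-z'\|^2\\
&\le\|z'-q_n\|^2+\delta_n^2-2\rho_n\langle v_n,y_n-z'\rangle.
\end{aligned}$$

Multiply by $t_n^2$ and note that $t_n(z'-q_n)=(1-t_n)z_{n-1}+t_nz'$. This gives

$$\|z_n\|^2+kt_n\langle v_n,y_n-z\rangle\le(1-t_n)\|z_{n-1}\|^2+t_nr^2+t_n^2\delta_n^2.$$

Write $z_n=\sum_{i\le n}\alpha_{n,i}y_i$ with $\alpha_{n,i}=t_i\prod_{m=i+1}^n(1-t_m)$, and put

$$\Delta_n=\|z_n\|^2+k\sum_{i\le n}\alpha_{n,i}\langle v_i,y_i-z\rangle-r^2.$$

We have shown that $\Delta_1\le\delta_1^2$ and $\Delta_n\le(1-t_n)\Delta_{n-1}+t_n/k$ for $n\ge2$. Hence $\Delta_N\le2/k$, and (5.2) holds. □

## 6. Necessity of the series conditions

Given a method, we construct one infinite sequence of answers that is a run for two problems with disjoint solution sets. The method has the same outputs on both problems, so it cannot converge weakly to a solution of each.

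*Proof of the necessity of* (C1) *and* (C2). Suppose that the series in (C1) or (C2) converges for some $\varepsilon>0$. Let $I_1=\mathbb N\setminus I(\varepsilon)$. According to which term attains the minimum, partition $I(\varepsilon)$ into sets $I_2,I_3,I_4$ such that

$$\sum_{I_2}\sqrt{\rho_n}+\sum_{I_3}\frac{\rho_n^2}{\delta_n^2}+\sum_{I_4}\frac1{\delta_n^2}<\infty.$$

When (C1) fails, we take $I_4=\emptyset$. Note that $\delta_n>0$ outside $I_2$. Define

$$s_n=\frac{\delta_n}{2\rho_n}\ \ (n\in I_1\cup I_4),\qquad s_n=\rho_n^{-1/4}\ \ (n\in I_2),\qquad s_n=\frac{\delta_n}{\rho_n}\ \ (n\in I_3).$$

Then $\psi_n(s_n)\le\sqrt{\rho_n}$ on $I_2$ and $\psi_n(s_n)\le0$ elsewhere. We may therefore put

$$\theta=\frac\varepsilon8,\qquad\theta_n=\theta+\sum_{m>n}\psi_m(s_m)_+,\qquad h_n=\theta_n+\psi_n(s_n).$$

We have $\theta_n\downarrow\theta$ and $h_n\le\theta_{n-1}$. On $I_1$ we have $\psi_n(s_n)<-\varepsilon/4$, so $h_n<0$ for all large $n\in I_1$. Consequently,

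$$\sum_{n\notin I_4}\frac{(h_n)_+^2}{s_n^2}<\infty,\qquad\sum_{n\in I_4}\frac{\theta_n^2}{\delta_n^2}<\infty.\tag{6.1}$$

Fix a unit vector $e_0$ and let $B=\{z:|\langle e_0,z\rangle|\le1\}$. When the method chooses $q_n$, take a unit vector $e_n$ orthogonal to $q_n$, $e_0,\dots,e_{n-1}$, and $y_1,\dots,y_{n-1}$. Put

$$\varphi_n=\sum_{m\in I_4,\,m\le n}\frac{2\theta_m}{\delta_m}e_m,\qquad
\ell_n(z)=\begin{cases}h_n+\langle s_ne_n-\varphi_{n-1},z\rangle&(n\notin I_4),\\ \max\{\langle s_ne_n,z\rangle,\,-\langle\varphi_{n-1},z\rangle\}&(n\in I_4),\end{cases}$$

and $f_n=i_B+\max\{0,\ell_1,\dots,\ell_n\}$. Answer with $x_n=q_n+\delta_ne_n$, the image $y_n$ of $x_n$ under the resolvent of $\rho_nf_n$, and the value $f_n(y_n)$.

By (6.1), $\{\varphi_n\}$ converges to some $\varphi$, and $\langle\varphi_m,y_n\rangle=\langle\varphi,y_n\rangle$ for $m\ge n$. We claim that

$$f_n(y_n)\ge\theta_n-\langle\varphi,y_n\rangle.\tag{6.2}$$

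Inequality (4.3) holds for the same reason as before. For $n\notin I_4$, it gives (6.2) directly. For $n\in I_4$, it gives $\langle e_n,y_n\rangle\ge\delta_n/2$, and hence $-\langle\varphi_{n-1},y_n\rangle\ge\theta_n-\langle\varphi_n,y_n\rangle$. This proves the claim.

Define two lower semicontinuous convex functions by

$$f^\pm(z)=i_B(z)+\max\Bigl\{0,\ \sup_m\ell_m(z),\ \frac\theta2\bigl(1\mp\langle e_0,z\rangle\bigr)-\langle\varphi,z\rangle\Bigr\}.$$

At $y_n\in B$, the last entry and every $\ell_m$ with $m>n$ are at most $\max\{0,\theta_n-\langle\varphi,y_n\rangle\}$. By (6.2), $f^\pm(y_n)=f_n(y_n)$. Since $f^\pm\ge f_n$, our answers form a run for both functions.

By (6.1), the point $p=-\sum_{n\notin I_4}(h_n)_+e_n/s_n$ exists. It is orthogonal to $e_0$ and to every $e_n$ with $n\in I_4$, so $f^\pm(p\pm e_0)=0$. Thus $f^\pm\in\Gamma$ and $\min f^\pm=0$.

If $f^\pm(z)=0$, then $\langle e_n,z\rangle\le0$ for $n\in I_4$. Hence $\langle\varphi,z\rangle\le0$, and the last entry in the definition of $f^\pm$ forces $\pm\langle e_0,z\rangle\ge1$. The two sets of minimizers are therefore disjoint, which proves the necessity of (C2).

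When (C1) fails, $\varphi=0$ and so $f^++f^-\ge\theta$ on $H$. Then $f^+(w_n)$ and $f^-(w_n)$ cannot both tend to zero. □

*Proof of the necessity of* (C3). Suppose that the series in (C3) converges for some $\varepsilon>0$. Put $\theta=\varepsilon/4$ and $I_1=\mathbb N\setminus I(\varepsilon)$. Partition $I(\varepsilon)$ into $I_2$ and $I_3$ such that

$$\sum_{I_2}\rho_n+\sum_{I_3}\delta_n^{-2}<\infty.$$

Fix a unit vector $e_0$, let $H'=\{e_0\}^\perp$, and write $q_n=q_n'+\tau_ne_0$ with $q_n'\in H'$. Our answers will have the form

$$y_n=y_n'+\eta_ne_0,\qquad v_n=v_n'+\nu_ne_0,$$

where $\eta_n=P_{[-1,1]}\tau_n$ and $\nu_n=(\tau_n-\eta_n)/\rho_n$. Thus $\nu_n\in\partial i_{[-1,1]}(\eta_n)$.

We construct inductively $y_n',v_n',p_n,\varphi_n\in H'$ and finite sets $Z_n\subset H'$, starting from $p_0=\varphi_0=0$ and $Z_0=\{0\}$. We require that $\|y_n'+\rho_nv_n'-q_n'\|\le\delta_n$, that $G_n=\{(y_i',v_i'):i\le n\}$ be monotone, and that

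$$\langle y_i'-p_n,v_i'+\varphi_n\rangle\ge\theta,\qquad\langle y_i'-p_n,v_i'-\zeta\rangle\ge0\qquad(i\le n,\ \zeta\in Z_n).\tag{6.3}$$

At step $n$, write $\rho,\delta$ for $\rho_n,\delta_n$, and $p,\varphi,Z,G$ for the objects with index $n-1$. Take a finite-dimensional subspace $M\subset H'$ containing $q_n'$ and all vectors of $H'$ constructed so far. Let $e=e_n\in H'$ be a unit vector orthogonal to $M$.

*Suppose that $n\in I_1\cup I_3$.* By (6.3), the set $G\cup(\{p\}\times(Z\cup\{-\varphi\}))$ is monotone. Lemma 2.1, applied in $M$, extends it by a pair $(y,v)$ with $y+\rho v=q_n'$. Put

$$y_n'=y+\frac\delta2e,\qquad v_n'=v+\frac\delta{2\rho}e,\qquad p_n=p.$$

The error has norm $\delta$, and $G_n$ is monotone. If $n\in I_1$, keep $\varphi$ and $Z$; then (6.3) holds because $\delta^2/(4\rho)>\theta$. If $n\in I_3$, put

$$\varphi_n=\varphi+\frac{2\theta}\delta e,\qquad Z_n=Z\cup\Bigl\{\frac\delta{2\rho}e\Bigr\}.$$

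The change in $\varphi$ adds $\theta$ to the first product in (6.3) for $i=n$ and leaves it unchanged for $i<n$. For the new element of $Z_n$, the second product is $\langle y-p,v\rangle\ge0$ if $i=n$, and $\langle y_i'-p,v_i'\rangle\ge0$ if $i<n$. So (6.3) holds again.

*Suppose that $n\in I_2$.* Put $s=\sqrt{\theta/\rho}$. By (6.3), the set $G\cup(\{p-\rho se\}\times(Z\cup\{se-\varphi\}))$ is monotone. Lemma 2.1, applied in $M\oplus\mathbb Re$, extends it by a pair $(y-\rho\beta e,\,v+\beta e)$ with $y,v\in M$, $\beta\in\mathbb R$, and $y+\rho v=q_n'$. This means that, for $i<n$ and $\zeta\in Z$,

$$\begin{aligned}
\langle y-y_i',v-v_i'\rangle&\ge\rho\beta^2,\\
\langle y-p,v+\varphi\rangle&\ge\rho(s-\beta)^2,\\
\langle y-p,v-\zeta\rangle&\ge\rho\beta(\beta-s).
\end{aligned}$$

If $\beta<0$, these inequalities remain true with $0$ in place of $\beta$, so we may assume $\beta\ge0$. Keep $\varphi$ and $Z$, and put

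$$y_n'=y-\rho\beta e,\qquad v_n'=v+\beta e,\qquad p_n=p-2\rho se.$$

The error is zero, $G_n$ is monotone, and the products in (6.3) are unchanged for $i<n$. For $i=n$, the components along $e$ contribute $\rho\beta(2s-\beta)$ to each product. The two products are thus at least $\rho s^2=\theta$ and $\rho s\beta\ge0$, respectively. This completes the induction.

The increments of $\{p_n\}$, and those of $\{\varphi_n\}$, are orthogonal and square summable. Now let $p$ and $\varphi$ denote the limits, and put $Z=\bigcup_nZ_n$. Then (6.3) holds for all $i$ with $p,\varphi,Z$. Since $(\eta_n\mp1)\nu_n\ge0$ and $|\eta_n\mp1|\le2$, each of the two sets

$$\{(y_n,v_n):n\in\mathbb N\}\cup\Bigl(\{p\pm e_0\}\times\bigl(Z\cup\{-\varphi\mp\tfrac\theta2e_0\}\bigr)\Bigr)$$

is monotone. Extend them to maximal monotone operators $A^\pm$. Our answers form a run for both, and $p\pm e_0$ is a zero of $A^\pm$.

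Let $z$ be any zero of $A^\pm$. Monotonicity with respect to $\{p\pm e_0\}\times Z$ gives $\langle e_n,z-p\rangle\le0$ for $n\in I_3$, and so $\langle\varphi,z-p\rangle\le0$. Monotonicity with respect to the last added pair gives

$$\langle\varphi,z-p\rangle+\frac\theta2\bigl(\pm\langle e_0,z\rangle-1\bigr)\ge0.$$

Hence $\pm\langle e_0,z\rangle\ge1$, and the two sets of zeros are disjoint. □

## 7. Finite-dimensional spaces

In this section $\dim H<\infty$. The following lemma is in the spirit of Qi's results on unique maximal extensions [16].

**Lemma 7.1.** *Let $A$ be maximal monotone, let $X$ be the closure of $\operatorname{dom}A$, and let $(y_n,v_n)\in A$ with $\{y_n\}$ dense in $X$. If $z\in X$ and $\zeta\in H$ satisfy $\langle y_n-z,v_n-\zeta\rangle\ge0$ for all $n$, then $\zeta\in Az$.*

*Proof.* Replacing $A$ by $A-\zeta$, we assume $\zeta=0$. Choose finitely many $(a_j,b_j)\in A$ such that the $a_j$ span the affine hull of $X$, and let $Q$ be the convex hull of the $a_j$. Take any $(y,v)\in A$ and put $m=(y+z)/2$.

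For $0<t<1$, the set $(1-t)m+tQ\subset X$ has nonempty interior in the affine hull of $X$. It therefore contains some $y_n=(1-t)m+t\sum_j\lambda_ja_j$, with convex weights $\lambda_j$. By monotonicity,

$$\begin{aligned}
\langle v,y-y_n\rangle&\ge\langle v_n,y-y_n\rangle=\langle v_n,y_n-z\rangle+2\langle v_n,m-y_n\rangle\\
&\ge\frac{2t}{1-t}\sum_j\lambda_j\langle v_n,y_n-a_j\rangle\ge\frac{2t}{1-t}\sum_j\lambda_j\langle b_j,y_n-a_j\rangle.
\end{aligned}$$

As $t\downarrow0$, the chosen points $y_n$ tend to $m$, and we get $\langle v,y-z\rangle\ge0$. By maximality, $0\in Az$. □

*Proof of Theorem 3.1* (ii). Assume (C0). Using only a subsequence of the steps, we may suppose that $\delta_n/(1+\rho_n)\to0$ and $\rho_n\to\rho\in[0,\infty]$. Let $\{\xi_n\}$ be dense in $H$. Consider the shrinking projection method, with half-spaces as in [20], given by $C_0=H$ and

$$q_n=(1+\rho_n)\xi_n,\qquad C_n=\{z\in C_{n-1}:\langle v_n,z-y_n\rangle\le0\},\qquad w_n=P_{C_n}u.$$

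By monotonicity, $A^{-1}0\subset C_\infty=\bigcap_nC_n$. In view of Theorem 2.2, (P2) and (P3) follow once we prove the reverse inclusion. Let $z\in C_\infty$, and note that every point of $H$ is a cluster point of $\{x_n/(1+\rho_n)\}$.

- If $0<\rho<\infty$, take a subsequence along which $x_n\to z$. Then $y_n\to J_\rho z$, and $\langle x_n-y_n,z-y_n\rangle\le0$ gives $z=J_\rho z$.
- If $\rho=0$, let $X$ be the closure of $\operatorname{dom}A$. Whenever $x_n\to x$ along a subsequence, $y_n\to P_Xx$ along it. Thus $\{y_n\}$ is dense in $X$, and the preceding argument gives $z=P_Xz\in X$. By Lemma 7.1, $0\in Az$.
- If $\rho=\infty$, we use $v_n=(I+\rho_n^{-1}A^{-1})^{-1}(x_n/\rho_n)$. In the same way, $\{v_n\}$ is dense in the closure of $\operatorname{dom}A^{-1}$, which contains $0$. Lemma 7.1, applied to $A^{-1}$ and the pair $(0,z)$, gives $z\in A^{-1}0$.

For (P1), use the same $q_n$ and output a point of least value among $y_1,\dots,y_n$. Let $\beta=\inf_nf(y_n)$. The function $f$ is continuous on the segment joining a minimizer to $y_1$, so $f(z)=\beta$ for some $z$. Then $\langle v_n,z-y_n\rangle\le f(z)-f(y_n)\le0$ for all $n$. Hence $z\in C_\infty=\operatorname{argmin}f$, and $\beta=\min f$.

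Conversely, suppose that (C0) fails. There are $c\in\,]0,1]$ and $n_0$ such that $\delta_n\ge c(1+\rho_n)$ for $n>n_0$. Fix a unit vector $e_0$ and consider functions of $\tau=\langle e_0,z\rangle$ alone.

Answer the first $n_0$ steps without error for the function $-\tau$. Choose $m\in\mathbb R$ with $\langle e_0,y_n\rangle\le m-1$ for $n\le n_0$. These answers are also valid for

$$g(\tau)=-\tau+\tfrac12(\tau-m+1)_+^2,$$

whose minimizer is $m$. The resolvent of $\rho_ng$ maps $\tau$ into $]m-c,m+c[$ exactly when $|\tau-m|<c(1+\rho_n)$. We can therefore answer every later step for $g$ so that $|\langle e_0,y_n\rangle-m|\ge c$.

Obtain $g^+$ by replacing $g$ on $[m-c,m+c/2]$ with its chord, and $g^-$ by doing so on $[m-c/2,m+c]$. Both functions are convex, dominate $g$, and agree with $g$ at every $\langle e_0,y_n\rangle$. The answers thus form a run for both. As functions on $\mathbb R$, they are coercive and have the unique minimizers $m\pm c/2$. Convergence of the values, or convergence to a solution, on both problems would force $\langle e_0,w_n\rangle$ to tend to two different limits. □

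This completes the proof of Theorem 3.1. In particular, within Definition 2.4, whenever weak convergence to some solution can be guaranteed, so can strong convergence to the solution nearest to $u$. The positive results rely on the answers being exact points of the graph of $A$, and the negative results are proved for deterministic methods. The theorem makes no assertion about unobserved errors in the value of the resolvent or about randomized methods.
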